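\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathcal E}
\newcommand{\BS}{\mathbb S^{d-1}}
\newcommand{\RR}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{Consensus-Based Optimization on the Sphere without Noise:\\ Trapping of the Global Minimizer and Exact Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fornasier, Huang, Pareschi and S\"unnen noticed in one experiment that their stochastic Kuramoto--Vicsek method for optimization on the sphere often succeeds with the noise switched off. We ask how accurate this deterministic method can be, and we prove that it is exact. For a continuous cost with a nondegenerate global minimizer, unique or unique up to sign, the consensus point of a large random swarm converges with high probability, at a geometric rate, up to an error that vanishes with the temperature. At zero temperature it converges to the minimizer itself. The number of particles and the time step are fixed independently of the accuracy, and the initial law may be uniform. The proof uses no mean-field limit. Seen from the contracting swarm, the minimizer climbs the distance function of the initial point cloud, and we show that this motion stays bounded forever, even under small persistent errors. We also prove that, for every Lipschitz cost and every positive temperature, the continuous-time system reaches consensus from almost every initial configuration.
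\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Consensus-based optimization and the role of noise}

Consensus-based optimization (CBO), introduced by Pinnau, Totzeck, Tse and Martin \cite{PTTM}, minimizes a cost $\EE$ using only its values. A swarm of $N$ particles drifts towards its average with Gibbs weights $e^{-\alpha\EE}$, and a random perturbation keeps the particles exploring. Without the perturbation the swarm merely contracts. One might then expect its accuracy to be limited by the resolution of the initial sample.

The known guarantees are consistent with this expectation. Those obtained through the mean-field equation \cite{FHPS,FKR,BRV} need more particles and smaller steps as the target accuracy improves; the global convergence theorem on manifolds in \cite{HKP} concerns the mean-field equation itself. Bianchi, Dragomir and Priser \cite{BDP} control a clipped variant with additive noise for all times, with a sampling error whose constant depends on $\alpha$. The particle-level estimates of \cite{HJK,HHK} assume well-prepared data. For $\alpha=\infty$, Byeon, Ha and Won \cite{BHW} reach accuracy $\delta$ with probability at least $1-(1-P_\delta)^N$, a bound of the same form as for pure random search.

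Less is known without noise. This case is considered at the mean-field level in \cite{PTTM}. Exponential stability of consensus for finitely many particles in $\RR^d$ is proved in \cite{GHN}. Choi and Koo \cite{CK} estimate the distance from the consensus to the minimizer on the real line.

\subsection{The deterministic model on the sphere}

Let $d\ge2$, $\EE:\BS\to\RR$, $\underline\EE=\min\EE$ and $P(v)=I-vv^T$. With diffusion parameter $\sigma=0$, the system of Fornasier, Huang, Pareschi and S\"unnen \cite{FHPS} reads
\begin{equation}\label{ode}
\frac{d}{dt}V^i_t=\lambda P(V^i_t)a_t,\qquad a_t=\sum_{j=1}^Nw^j_tV^j_t,\qquad
w^j_t=\frac{e^{-\alpha\EE(V^j_t)}}{\sum_le^{-\alpha\EE(V^l_t)}}.
\end{equation}
Their Algorithm 1, with $\tau=\lambda\Delta t$, becomes
\begin{equation}\label{scheme}
V^i_{k+1}=T_{a_k}(V^i_k),\qquad T_a(v)=\frac{v+\tau P(v)a}{|v+\tau P(v)a|},
\end{equation}
where the consensus point $a_k$ is computed as in \eqref{ode}. In \eqref{scheme} we also allow $\alpha=\infty$, meaning that $w_k$ is any probability vector carried by the particles of least cost.

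The caption of \cite[Figure 10]{FHPS} records a success rate of nearly $60\%$ for $\sigma=0$, in a subspace detection problem with $d=10$ and $N=2500$. The observation is not pursued there, and lucky sampling cannot account for it. With the tolerance $0.01$ used in those experiments, the probability that one of $2500$ uniform points is already a solution is below $10^{-15}$. This leads to our question.
\begin{quote}
\emph{Why does the deterministic model work, and how accurate can it be with a fixed number of particles?}
\end{quote}

\subsection{Main result and sketch of its proof}

\begin{theorem}\label{main}
Let $\EE$ be continuous, and assume one of the following:
\begin{itemize}
\item[(U)] $\EE$ has exactly one global minimizer $v^*$;
\item[(S)] $\EE$ is even and has exactly two global minimizers $\pm v^*$.
\end{itemize}
Assume that, for some $\beta>0$ and some inner-product norm $\|\cdot\|$ on $\RR^d$,
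\begin{equation}\label{nondeg}
\lim_{v\to v^*}\frac{(\EE(v)-\underline\EE)^\beta}{\|v-v^*\|}=1.
\end{equation}
Let $V^1_0,\dots,V^N_0$ be i.i.d.\ with a bounded density $\rho_0$ that is bounded away from zero near the global minimizers. For every $p\in(0,\frac12)$ there are $N_0,\tau_0,C_1>0$, and for every $N\ge N_0$ there is $C_2(N)$, with the following property. With probability at least $1-p$, there is a global minimizer $v^*$ such that the iterates of \eqref{scheme} satisfy
\begin{equation}\label{mainest}
|a_k-v^*|\le\underbrace{C_1N^{-\frac1{d-1}}(1-\tau)^k}_{\text{contraction}}+\underbrace{C_2(N)\,\alpha^{-\beta}}_{\text{temperature}}
\end{equation}
simultaneously for all $k\ge0$, $\tau\in(0,\tau_0]$ and $\alpha\in(0,\infty]$. In particular, $a_k\to v^*$ geometrically if $\alpha=\infty$. The last term can be omitted as long as $N^{-1/(d-1)}(1-\tau)^k\ge C_1(\log N/\alpha)^\beta$.

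The constants depend on $d,\EE,\rho_0,p$. One can take $\tau_0=c\,(\log\frac1p)^{-4(d+1)}$ with $c$ independent of $p$. If the convergence in \eqref{nondeg} has a H\"older rate, then $N_0$ is polynomial in $\log\frac1p$ in case (U), and in $\frac1p$ in case (S).
\end{theorem}

A $C^2$ cost with positive definite Hessian at $v^*$ satisfies \eqref{nondeg} with $\beta=\frac12$. The full proof of the theorem is in Section \ref{sec:guar}.

\begin{proof}[Sketch of the proof]
Let $h$ be slightly larger than the spacing of the sample, and put $\xi^i=(V^i_0-v^*)/h$. Near $v^*$, each step of \eqref{scheme} is almost a homothety of ratio $1-\tau$. Hence
\[
V^i_k-v^*\approx h(1-\tau)^k(\xi^i-y_k)
\]
for a single vector $y_k$, the position of the minimizer relative to the frozen cloud $X=\{\xi^i\}$. By \eqref{nondeg}, the best particle corresponds to a point $\xi(y_k)\in X$ that is almost nearest to $y_k$. For large $\alpha$ this gives
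\[
y_{k+1}\approx y_k+\tfrac{\tau}{1-\tau}\,\bigl(y_k-\xi(y_k)\bigr).
\]
So the minimizer runs away from its nearest neighbor, and we must show that it never escapes from the cloud.

This motion is a gradient ascent for $\dist(\cdot,X)^2$. Where $X$ has no large holes, this function is bounded. Where $X$ has no crowded spots, it has few critical points and few critical values, and we show that each unit of displacement raises a regularization of it by a definite amount. A random sample has both properties on a large enough region, so $y_k$ stays bounded. For finite $\alpha$ this description ends at the scale $\alpha^{-\beta}$, and a separate Lyapunov function controls the remaining motion.
\end{proof}

In $\RR^d$ the deterministic model always reaches consensus, because differences of particles decay like $e^{-\lambda t}$. On the sphere there are other equilibria, such as all configurations with $a=0$. Our second result shows that consensus is nevertheless generic.

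\begin{theorem}\label{sync}
Let $\EE$ be Lipschitz, $0\le\alpha<\infty$, $\lambda>0$ and $N\ge2$. For almost every initial configuration, all particles of \eqref{ode} converge exponentially to a common point $v_\infty$.
\end{theorem}

\begin{corollary}\label{cor}
In the setting of Theorem \ref{main}, let $\EE$ be Lipschitz, $N\ge N_0$ and $0<\alpha<\infty$. With probability at least $1-p$, all particles of \eqref{ode} converge to a point within $C_2(N)\alpha^{-\beta}$ of a global minimizer.
\end{corollary}

\subsection{Discussion}

Unlike the estimates recalled above, \eqref{mainest} contains no lasting sampling error and no discretization error. Once $N$ and $\tau$ are fixed, accuracy $\delta$ costs $O(\log\frac1\delta)$ evaluations of $\EE$, provided $\alpha$ is large enough. Case (S) is a finite-particle effect: for an even cost the uniform law has consensus point zero, so it is stationary for the mean-field equation.

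One cannot take $p=0$. With positive probability all particles start in a small closed cap without minimizers, and they never leave it. Also, our $N_0$ and $1/\tau_0$ grow faster than exponentially in $d$. The theorem therefore identifies a mechanism for the experiment in \cite{FHPS}, but it does not cover the values $N=2500$ and $\Delta t=0.25$ used there.

Several ingredients come from elsewhere. The rigidity of a Euclidean swarm without independent noise is exploited in \cite{HJK}. The gradient flow of a distance function is a standard tool in computational geometry \cite{GJ,Lie}. The use of a Moreau envelope as a Lyapunov function for subgradient steps is taken from Davis and Drusvyatskiy \cite{DD}. The new points are the reduction of CBO to this flow and the displacement bound of Lemma \ref{trap}.

With constant weights, \eqref{ode} is a gradient system and generic synchronization is known; see \cite{LMS,MTG}. For Gibbs weights we use instead a density function in the sense of Rantzer \cite{Ran}, together with the conservation of cross ratios \cite{MMS,LMS}.

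\subsection{Organization of the paper}

Section \ref{sec:scheme} describes one step of the scheme and checks our hypotheses on test problems from \cite{FHPS}. Section \ref{sec:guar} proves a deterministic convergence theorem and deduces Theorem \ref{main}. Section \ref{sec:aux} contains the proofs of the lemmas, of Theorem \ref{sync} and of Corollary \ref{cor}.

\section{The Scheme and Test Problems}\label{sec:scheme}

\subsection{One step of the scheme}

The map $T_a$ contracts near the particles that carry the weight, and it expands near their antipodes.

\begin{lemma}\label{step}
Let $\tau\in(0,1]$, $v\in\BS$, and let $a=\sum_jw^jV^j$ be a convex combination of unit vectors. For either choice of sign,
\begin{align}
|T_a(v)-v|&\le\tau|P(v)a|\le\tau|a\mp v|,\label{step1}\\
|T_a(v)-(1\mp\tau)v-\tau a|&\le\tau\sum_jw^j|V^j\mp v|^2.\label{step2}
\end{align}
\end{lemma}

\subsection{The Ackley function and subspace detection}

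The Ackley function of \cite[Section 2.3]{FHPS} has a unique global minimizer, near which it equals $c|v-v^*|+O(|v-v^*|^2)$ with $c>0$. It falls under (U) with $\beta=1$.

The least squares cost for subspace detection is $\EE(v)=\mathrm{const}-v^TQv$ with $Q$ symmetric. If the largest eigenvalue $\mu_1$ of $Q$ is simple, it falls under (S) with $\beta=\frac12$ and $\|z\|^2=z^T(\mu_1I-Q)z+(z\cdot v^*)^2$. In both examples the rate in \eqref{nondeg} is H\"older.

\begin{remark}
Since $v+\tau P(v)a=(1-\tau a\cdot v)v+\tau a$, the scheme preserves every closed convex cone $\mathcal C$ containing the particles. Suppose that $\rho_0$ is supported in $\mathcal C$, and that $\mathcal C$ contains exactly one global minimizer, lying in its interior. Then $\EE$ may be replaced by $\EE+\dist(\cdot,\mathcal C)$, which satisfies (U), however many minimizers $\EE$ has elsewhere.
\end{remark}

\section{Global optimization guarantees}\label{sec:guar}

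\subsection{Main result for a given initial configuration}

Throughout this section $\EE$ satisfies the hypotheses of Theorem \ref{main}, and we normalize $\underline\EE=0$. Distances and balls refer to $\|\cdot\|$, while $|\cdot|$ is the standard norm. Unless stated otherwise, $c,C>0$ depend only on $d$ and $\EE$, including $\beta$ and $\|\cdot\|$.

Let $H=\{y:y\cdot v^*=0\}$. Put $\Omega=\BS$ in case (U) and $\Omega=\{v\in\BS:v\cdot v^*\ge0\}$ in case (S). By \eqref{nondeg} and compactness,
\begin{equation}\label{growth}
c_0\|v-v^*\|\le\EE(v)^\beta\le C\|v-v^*\|\qquad(v\in\Omega)
\end{equation}
for some $c_0>0$. For $M\ge2$ we set
\begin{equation}\label{const}
K=M^{d+1},\qquad R=3\cdot10^4K^3,\qquad\eps=10^{-7}K^{-4}.
\end{equation}
Below, $c_*$ is a sufficiently small constant and $C_*$ a sufficiently large one, both depending only on $d$ and $\EE$.

\begin{definition}\label{spread}
Let $M\ge2$, $0<\kappa\le\eps/7$ and $h>0$ satisfy
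\begin{equation}\label{adm}
hR^2\le c_*\kappa,\qquad
\Bigl|\frac{\EE(v)^\beta}{\|v-v^*\|}-1\Bigr|\le\frac\kappa{20}\quad\text{for }0<\|v-v^*\|\le\frac h{c_*}.
\end{equation}
Put $\xi^i=(V^i_0-v^*)/h$. The initial configuration is \emph{well spread} at $v^*$ if:
\begin{itemize}
\item[(W1)] for every $y\in H$ with $\|y\|\le2R$, at least one $\xi^i$ is within distance $\frac12$ of $y$, and at most $M$ are within distance $7$;
\item[(W2)] in case (S), $\ \min_i\|V^i_0+v^*\|\ge\min_i\|V^i_0-v^*\|+6\kappa h$.
\end{itemize}
\end{definition}

These conditions do not involve $\alpha$, and they do not ask the swarm to be concentrated. We write
\[
q=1-\tau,\qquad\ell_k=hq^k,\qquad\Lambda=\log\frac N{\kappa h},\qquad
\delta_\alpha=C_*\kappa^{-1-\beta}\Bigl(\frac\Lambda\alpha\Bigr)^\beta,\qquad\delta_\infty=0.
\]

\begin{theorem}\label{det}
Let the initial configuration be well spread at $v^*$, and let $0<\tau\le\eps/2$ and $\alpha\in(0,\infty]$.
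\begin{itemize}
\item[(i)] If $\ell_k\ge\delta_\alpha$, then $\|a_k-v^*\|\le2\ell_k$.
\item[(ii)] If $\ell_k<\delta_\alpha$, then $|a_k-v^*|\le C'\alpha^{-\beta}$, where $C'$ depends only on $d,\EE,N,\kappa,h$.
\end{itemize}
\end{theorem}

\subsection{Auxiliary lemmas}

The first lemma is the heart of the argument. Its errors need not be summable in $k$, which is why a fixed time step is allowed.

\begin{lemma}[Trapping]\label{trap}
Let $X\subset\RR^d$ be finite, $f=\dist(\cdot,X)^2$, and $0<s\le\eps$, with $K,R,\eps$ as in \eqref{const}. Let $y_{k+1}=y_k+su_k$ for $0\le k<m$, and assume:
\begin{itemize}
\item[(a)] for $k\le m$, we have $f(y_k)\le1$, and at most $M$ points of $X$ are within distance $6$ of $y_k$;
\item[(b)] for $k<m$, we have $\|u_k\|\le2$, and some probability vector $w$ on $X$, depending on $k$, satisfies
\[
\sum_\xi w_\xi\|y_k-\xi\|^2\le f(y_k)+\eps,\qquad\Bigl\|u_k-\sum_\xi w_\xi(y_k-\xi)\Bigr\|\le\eps.
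\]
\end{itemize}
Then $\|y_m-y_0\|\le R$, whatever the value of $m$.
\end{lemma}

The bound $M$ serves to exclude densely sampled walls. Between two such walls that diverge slowly, the ascent could run a long way while $f$ stays below $1$.

In the next two lemmas, \eqref{adm} is in force and $V^1,\dots,V^N$ is any configuration, with weights $w^j$ and consensus point $a$. The first is a Laplace principle at the scale $\ell$. The second will keep the particles away from $-v^*$ in case (S).

\begin{lemma}\label{weights}
Let $\ell>0$, $\delta_\alpha\le\ell\le h$ and $U^j=(V^j-v^*)/\ell$. Assume $m:=\min_j\|U^j\|\le2$. In case (S), assume also $\min_j\|V^j+v^*\|\ge\ell m+\kappa h$. Then
\[
\sum_{j:\ \|U^j\|\ge m+\kappa}w^j\bigl(1+\|U^j\|^2\bigr)\le\kappa.
\]
\end{lemma}

\begin{lemma}\label{hole}
Let $\tau\le\frac12$ and $\bar r\le h$. Assume $\sum_jw^j\|V^j-v^*\|^2\le4h^2$ and $\|a-v^*\|\le\bar r-\kappa h$. If $v\in\BS$ and $\|v+v^*\|\ge\bar r$, then $\|T_a(v)+v^*\|\ge\bar r$.
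\end{lemma}

\subsection{Proof of the large time result}

\begin{proof}[Proof of Theorem \ref{det}(i)]
Let $X=\{\xi^i\}$ and $s=\tau/q\le\eps$. Define
\[
U^i_k=\frac{V^i_k-v^*}{\ell_k},\qquad A_k=\frac{a_k-v^*}{\ell_k},\qquad m_k=\min_i\|U^i_k\|,\qquad r_k=\ell_km_k,
\]
and put $y_0=0$, $y_{k+1}=y_k-sA_k$. By (W1), $r_0\le h/2$, so $\bar r:=r_0+6\kappa h\le h$. For those $k$ with $\ell_k\ge\delta_\alpha$, we prove by induction that:
\begin{itemize}
\item[(I1)] $m_k\le1+\kappa$, $\ \|A_k\|\le m_k+2\kappa$, and $\sum_iw^i_k\|U^i_k\|^2\le4$;
\item[(I2)] conditions (a) and (b) of Lemma \ref{trap} hold at the index $k$ with $u_k=-A_k$, and $\|y_k\|\le R$;
\item[(I3)] in case (S), $\min_i\|V^i_k+v^*\|\ge\bar r$.
\end{itemize}
Assertion (i) follows from (I1). Assume (I1)--(I3) at all indices $j<k$, which is no assumption if $k=0$. Then $\|y_j\|\le R+1$ for $j\le k$.

\emph{Step 1: the cloud is almost rigid.} Let $j<k$. By \eqref{step2} and (I1),
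\[
\|U^i_{j+1}-U^i_j-sA_j\|\le Cs\ell_j(1+\|U^i_j\|^2).
\]
By \eqref{step1} we have $|U^i_j|\le|U^i_{j+1}|+s|A_j|$. Therefore
\begin{equation}\label{incr}
\|(U^i_{j+1}+y_{j+1})-(U^i_j+y_j)\|\le Cs\ell_j\bigl(1+\min\{\|U^i_j\|,\|U^i_{j+1}\|\}^2\bigr).
\end{equation}
We claim that
\begin{equation}\label{rigid}
\|U^i_k-(\xi^i-y_k)\|\le\kappa\qquad\text{whenever }\|\xi^i\|\le2R\text{ or }\|U^i_k\|\le2R.
\end{equation}
Sum \eqref{incr} forward from $0$ in the first case, and backward from $k$ in the second. Since $\sum_js\ell_j\le2h$, the accumulated error is at most $ChR^2\le\kappa$ as long as $\|U^i_j\|\le5R$ at the indices already visited. At the next index the norm is then at most $2R+2(R+1)+\kappa\le5R$. So the summation can be completed, which proves \eqref{rigid}.

\emph{Step 2: the minimizer is inside the cloud.} Choose $i$ with $\|\xi^i\|\le\frac12$. On the sphere, $(v-v^*)\cdot v^*=-\frac12|v-v^*|^2$. Hence both $\xi^i$ and $U^i_k$ are within $ChR^2$ of $H$. By \eqref{rigid}, $y_k$ is within $\frac12$ of a point of $H$ of norm at most $2R$. Now (W1) gives condition (a) at the index $k$. Apply \eqref{rigid} to a point of $X$ nearest to $y_k$, and to a particle attaining $m_k$. We obtain
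\begin{equation}\label{mk}
|m_k-\dist(y_k,X)|\le\kappa,\qquad m_k\le1+\kappa.
\end{equation}

\emph{Step 3: the antipode, in case (S).} For $j<k$, apply \eqref{step2} to a particle attaining $r_j$. This gives
\[
r_{j+1}\le qr_j+\tau(r_j+2\kappa\ell_j)+C\tau\ell_j^2\le r_j+3\kappa\tau\ell_j.
\]
As $\sum_j\tau\ell_j\le h$, we get $r_j\le r_0+3\kappa h$ for $j\le k$. Consequently $\|a_j-v^*\|\le r_0+5\kappa h=\bar r-\kappa h$ for $j<k$. By (W2) and Lemma \ref{hole}, (I3) holds at the index $k$. Moreover $\bar r\ge r_k+\kappa h$.

\emph{Step 4: the weights.} By Steps 2 and 3, Lemma \ref{weights} applies with $\ell=\ell_k$. Let $J=\{i:\|U^i_k\|<m_k+\kappa\}$. Splitting the sums according to $J$ gives $\|A_k\|\le m_k+2\kappa\le2$ and $\sum_iw^i_k\|U^i_k\|^2\le(m_k+\kappa)^2+\kappa\le4$. This is (I1).

Move the weight outside $J$, which is at most $\kappa$, to one index in $J$, and call the resulting probability vector $\tilde w$. By \eqref{rigid}, \eqref{mk} and Lemma \ref{weights},
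\[
\sum_i\tilde w^i\|y_k-\xi^i\|^2\le(\dist(y_k,X)+3\kappa)^2\le f(y_k)+7\kappa,\qquad
\Bigl\|A_k-\sum_i\tilde w^i(\xi^i-y_k)\Bigr\|\le4\kappa.
\]
Since $7\kappa\le\eps$, condition (b) holds at the index $k$. Finally, Lemma \ref{trap} applied to $y_0,\dots,y_k$ gives $\|y_k\|\le R$. This closes the induction.
\end{proof}

For (ii), the difficulty is that a particle may stay near the antipode for an arbitrarily long time. We show that each particle can disturb the rest of the swarm only by a bounded factor, whenever it arrives.

\begin{proof}[Proof of Theorem \ref{det}(ii)]
Here $c',C'>0$ may depend on $N,\kappa,h$, but not on $\alpha,\tau,k$. Since $|a_k-v^*|\le2$, we may assume that $\alpha<\infty$ is large, and in particular that $\delta_\alpha\le h$. Let $k_0$ be the last index with $\ell_{k_0}\ge\delta_\alpha$. By (I1), after relabeling, $|V^1_{k_0}-v^*|\le C'\alpha^{-\beta}$. For $k\ge k_0$ put
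\[
\Delta_k=\tau|P(V^1_k)a_k|,\qquad\varrho_{k_0}=|V^1_{k_0}-v^*|+\alpha^{-\beta},\qquad\varrho_{k+1}=\varrho_k+\Delta_k.
\]
By \eqref{step1}, $|V^1_k-v^*|+\alpha^{-\beta}\le\varrho_k$. Let $\varphi^j_k\in[0,\pi]$ be the angle between $V^j_k$ and $V^1_k$.

Consider a step $k\ge k_0$ at which (I3) holds and $\varrho_k\le\bar\varrho$, where $\bar\varrho$ is a small constant depending on $d,\EE,N,\kappa,h$. We drop the index $k$ and write $+$ for $k+1$. By \eqref{growth}, together with evenness and (I3) in case (S), all particles satisfy $\EE(V^j)\ge c'|V^j-v^*|^{1/\beta}$. Also $\EE(V^1)\le C\varrho^{1/\beta}$ and $\alpha\ge\varrho^{-1/\beta}$. Hence $w^j\le\exp(-c'(\varphi^j/\varrho)^{1/\beta})$ whenever $\varphi^j\ge C'\varrho$. It follows that $w^j\le C'\varrho^2/(\varphi^j+\varrho)^2$ for every $j$, and so
\begin{equation}\label{late}
\sum_jw^j|V^j-v^*|^2\le C'\varrho^2,\qquad
\Delta\le C'\tau\sum_j\frac{\varrho^2\sin\varphi^j}{(\varphi^j+\varrho)^2}\le C'\varrho.
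\end{equation}
For small $\bar\varrho$ this gives $\mu:=a\cdot V^1\ge\frac12$, and Lemma \ref{hole} shows that (I3) holds at the next step.

The map $T_{\mu V^1}$ fixes $V^1$ and reduces $\varphi^j$ by $\arctan(\tau\mu\sin\varphi^j)\ge\frac\tau4\sin\varphi^j$. Since $T_a(v)$ is a smooth function of $(v,\tau a)$, the difference $T_a-T_{\mu V^1}$ has supremum norm and Lipschitz constant at most $C\Delta$. Using the Lipschitz bound if $\varphi^j\le\pi/2$, and the supremum bound otherwise, we get
\[
\varphi^j_+\le(1+C\Delta)\varphi^j-\tfrac\tau4\sin\varphi^j.
\]
If $C\bar\varrho\le1$, then $1+C\Delta\le\varrho_+/\varrho\le C'$. Thus $x^j=\varphi^j/\varrho$ satisfies $x^j_+\le x^j-c'\tau\varrho^{-1}\sin\varphi^j$. The function $\chi(x)=x/(1+x)$ is concave and increasing, so \eqref{late} yields
\[
\sum_j\bigl(\chi(x^j)-\chi(x^j_+)\bigr)\ge c'\tau\sum_j\frac{\varrho\sin\varphi^j}{(\varphi^j+\varrho)^2}\ge c'\frac\Delta\varrho\ge c'\log\frac{\varrho_+}\varrho.
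\]
Since $0\le\sum_j\chi(x^j)\le N$, summing over consecutive such steps from $k_0$ gives $\varrho_{k+1}\le e^{N/c'}\varrho_{k_0}\le C'\alpha^{-\beta}$. For large $\alpha$ this is below $\bar\varrho$. By induction the argument applies to every $k\ge k_0$, and the first bound in \eqref{late} proves (ii).
\end{proof}

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem \ref{main}]
Constants may now depend on $\rho_0$. Let $n=d-1$. Suppose that \eqref{adm} holds and that $hR$ is small enough for the lower bound on $\rho_0$ to apply within distance $3hR$ of the minimizers. Within distance $3R$ of the origin, the surface $(\BS-v^*)/h$ is a graph over $H$ of height at most $ChR^2\le\frac18$. So, for $y\in H$ with $\|y\|\le2R$,
\[
\mathbb P(\|\xi^1-y\|\le\tfrac14)\ge ch^n,\qquad\mathbb P(\|\xi^1-y\|\le8)\le Ch^n.
\]
Define $h$ by $Nh^n=c_1M$, with $c_1$ so small that the larger ball contains on average at most $M/e^2$ of the points $\xi^i$. By Chernoff's bound, it contains more than $M$ of them with probability at most $e^{-M}$. The smaller ball is empty with probability at most $e^{-cM}$. Take a union bound over a $\frac14$-net of $\{y\in H:\|y\|\le2R\}$. It shows that (W1) fails with probability at most $CR^ne^{-cM}$. Since $R$ is polynomial in $M$, this is at most $p/4$ for $M=C\log\frac1p$ with $C$ large. In case (U) we take $\kappa=\eps/7$.

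In case (S), the same estimate holds at $-v^*$, where \eqref{nondeg} is valid with the same norm. Put $r_\pm=\min_i\|V^i_0\mp v^*\|$. Suppose that (W1) holds at both minimizers and $|r_+-r_-|<6\kappa h$. Then there are $i\ne j$ with
\[
\|V^i_0-v^*\|\le h/2,\qquad\bigl|\,\|V^j_0+v^*\|-\|V^i_0-v^*\|\,\bigr|<6\kappa h.
\]
Given $V^i_0$, the second condition confines $V^j_0$ to a shell of area at most $C(\kappa+h)h^n\le C\kappa h^n$. The event therefore has probability at most $CN^2\kappa h^{2n}\le CM^2\kappa$. This is at most $p/2$ for $\kappa=\min\{\eps/7,\,cp/M^2\}$. Outside these exceptional events, the configuration is well spread at the minimizer with the smaller $r_\pm$.

The numbers $M$ and $\kappa$ do not depend on $N$, and $h=(c_1M/N)^{1/n}$ tends to zero. Hence the conditions imposed on $h$ hold for all $N\ge N_0$. Theorem \ref{det} now gives \eqref{mainest} with $\tau_0=\eps/2$. Its part (i) gives the statement about omitting the last term, because $\Lambda/\log N$ is bounded in $N$. Finally, under a H\"older rate in \eqref{nondeg}, the conditions on $h$ follow from $h\le c(\kappa/R^2)^C$. This gives the stated size of $N_0$.
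\end{proof}

\section{Auxiliary Results and Proofs}\label{sec:aux}

\subsection{Proofs of auxiliary lemmas}

\begin{proof}[Proof of Lemma \ref{step}]
The angle between $v$ and $T_a(v)$ is $\arctan(\tau|P(v)a|)$, and $P(v)v=0$. This gives \eqref{step1}. Put $\theta=1\mp a\cdot v=\frac12\sum_jw^j|V^j\mp v|^2$. Then
\[
\tilde v:=v+\tau P(v)a=(1\mp\tau)v+\tau a\pm\tau\theta v.
\]
Moreover $|P(v)a|^2\le1-(1-\theta)^2\le2\theta$, so $|T_a(v)-\tilde v|=|\tilde v|-1\le\tau^2\theta$. The total error is at most $2\tau\theta$, which is \eqref{step2}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{trap}]
Let $\langle\cdot,\cdot\rangle$ be the inner product of $\|\cdot\|$, and define
\[
G(y)=\max_z\bigl\{f(z)-2\|z-y\|^2\bigr\}.
\]
Since $f(z)\le(\sqrt{f(y)}+\|z-y\|)^2$, the maximum exists and $f\le G\le2f$. In particular $G_k:=G(y_k)\in[0,2]$. Let $z_k$ be a maximizer for $y_k$, and put $g_k=\|z_k-y_k\|$. Comparing with $z=y_k$ gives
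\begin{equation}\label{prox}
2g_k^2\le f(z_k)-f(y_k)\le2g_k+g_k^2,
\end{equation}
so $g_k\le2$.

\emph{Step 1: $G$ increases unless $g_k$ is small.} By (b),
\[
f(z_k)\le\sum_\xi w_\xi\|z_k-\xi\|^2\le f(y_k)+5\eps+2\langle u_k,z_k-y_k\rangle+g_k^2.
\]
With \eqref{prox}, this gives $2\langle u_k,z_k-y_k\rangle\ge g_k^2-5\eps$. Using $z_k$ as a competitor for $y_{k+1}$, we obtain
\begin{equation}\label{gain}
G_{k+1}-G_k\ge4s\langle u_k,z_k-y_k\rangle-2s^2\|u_k\|^2\ge s(2g_k^2-18\eps).
\end{equation}

\emph{Step 2: if $g_k$ is small, then $y_k$ is near a circumcenter.} The point $z_k$ maximizes the minimum of the finitely many smooth functions $z\mapsto\|z-\xi\|^2-2\|z-y_k\|^2$. Hence zero is a convex combination of the gradients of the active ones. That is, $z_k-b=2(z_k-y_k)$ for some $b$ in the convex hull of the points of $X$ nearest to $z_k$. By Carath\'eodory's theorem, $b$ lies in the convex hull of an affinely independent set $S=S_k$ of such points.

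Let $c_S$ and $r_S$ be the circumcenter and circumradius of $S$ within its affine hull. Since $z_k$ is equidistant from the points of $S$, its orthogonal projection on that hull is $c_S$. So $\|z_k-c_S\|\le\|z_k-b\|=2g_k$ and $f(z_k)=r_S^2+\|z_k-c_S\|^2$. Thus
\begin{equation}\label{center}
\|y_k-c_S\|\le3g_k,\qquad|G_k-r_S^2|\le2g_k^2.
\end{equation}
The points of $S_k$ are within distance $3$ of $z_k$, hence within distance $5$ of $y_k$.

\emph{Step 3: losses do not accumulate.} Fix $j$, and suppose there is a first index $l\in(j,m]$ with $\|y_l-y_j\|\ge1$. For $j\le k<l$, the set $S_k$ has at most $d+1$ elements and lies within distance $6$ of $y_j$. By (a), these sets form a family $\mathcal S$ of at most $K$ members.

If $G_{k+1}<G_k$ for such a $k$, then \eqref{gain} gives $g_k^2<9\eps$ and $G_k-G_{k+1}\le18\eps$. By \eqref{center},
\[
[G_{k+1},G_k]\subset\bigcup_{S\in\mathcal S}\,[r_S^2-36\eps,\ r_S^2+18\eps].
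\]
So $G$ can cross downwards only the levels in a set of measure at most $54K\eps$. Therefore
\begin{equation}\label{loss}
G_{k'}\ge G_k-54K\eps\qquad(j\le k\le k'\le l).
\end{equation}

\emph{Step 4: displacement forces a gain.} The numbers $\|c_S-y_j\|$, $S\in\mathcal S$, miss some open subinterval of $(0,1)$ of length $1/(2K)$. Let $I$ be its closed middle third. If $j\le k<l$ and $\|y_k-y_j\|\in I$, then $g_k\ge1/(18K)$ by \eqref{center}. By \eqref{gain}, such a step raises $G$ by at least $s/(324K^2)$.

The sequence $\|y_k-y_j\|$ crosses $I$ in steps of size at most $2s$. So it lies in $I$ for $\nu$ consecutive indices, where $2s(\nu+1)\ge1/(6K)$ and hence $s\nu\ge1/(24K)$. Applying \eqref{loss} before and after this run gives
\[
G_l-G_j\ge\frac1{7776K^3}-108K\eps\ge\frac1{10^4K^3}.
\]
Starting from $j=0$, cut the sequence into successive excursions of this kind. Since $0\le G_k\le2$, at most $2\cdot10^4K^3$ of them are completed. Each has displacement at most $1+2s$, and the remaining piece has displacement less than $1$. The total is at most $R$.
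\end{proof}

\begin{proof}[Proof of Lemma \ref{weights}]
We first show that, for $v,v'\in\Omega$ and $0<t\le h$,
\begin{equation}\label{compare}
\left.\begin{aligned}\|v'-v^*\|&\le2t\\ \|v-v^*\|&\ge\|v'-v^*\|+\kappa t\end{aligned}\right\}
\quad\Longrightarrow\quad\EE(v)-\EE(v')\ge c\kappa\|v-v^*\|^{1/\beta}.
\end{equation}
The hypotheses give $\|v-v^*\|\ge(1+\kappa/2)\|v'-v^*\|$. If $\|v-v^*\|\le h/c_*$, then \eqref{adm} yields $\EE(v)^\beta\ge(1+\kappa/4)\EE(v')^\beta$. Otherwise the same inequality holds because $\EE(v)^\beta\ge c_0h/c_*\ge6h$ and $\EE(v')^\beta\le3h$. In both cases $\EE(v)-\EE(v')\ge c\kappa\EE(v)$, and \eqref{growth} gives \eqref{compare}.

Let $V^i$ attain $m$, and let $\|U^j\|\ge m+\kappa$. If $V^j\in\Omega$, apply \eqref{compare} with $(v,v',t)=(V^j,V^i,\ell)$ and put $x=(\|U^j\|/\kappa)^{1/\beta}$. Otherwise we are in case (S); apply it with $(-V^j,V^i,h)$ and put $x=(h/\ell)^{1/\beta}$. Either way,
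\[
x\ge1,\qquad1+\|U^j\|^2\le Ch^{-2}x^{2\beta},\qquad\EE(V^j)-\EE(V^i)\ge c\kappa^{1+1/\beta}\ell^{1/\beta}x.
\]
If $\alpha=\infty$, then $w^j=0$. If $\alpha<\infty$, then $w^j\le e^{-\alpha(\EE(V^j)-\EE(V^i))}$, and $\ell\ge\delta_\alpha$ gives
\[
w^j(1+\|U^j\|^2)\le Ch^{-2}x^{2\beta}\exp\bigl(-cC_*^{1/\beta}\Lambda x\bigr)\le h^{-2}e^{-2\Lambda}\le\frac\kappa N
\]
for $C_*$ large, since $\Lambda\ge1$. Summing over $j$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{hole}]
Put $e=v+v^*$ and $e_+=T_a(v)+v^*$. By \eqref{step1} with the lower sign, $|e_+|\ge\frac12|e|-|a-v^*|$. So there is a constant $L$, depending only on the norm, such that $\|e\|\ge Lh$ implies $\|e_+\|\ge h\ge\bar r$. If $\bar r\le\|e\|\le Lh$, then \eqref{step2} with the lower sign gives
\[
\|e_+\|\ge(1+\tau)\|e\|-\tau\|a-v^*\|-C\tau h^2\ge\|e\|+\tau h(\kappa-Ch)\ge\bar r,
\]
by \eqref{adm}.
\end{proof}

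\subsection{Almost global synchronization}

\begin{proof}[Proof of Theorem \ref{sync}]
Rescale time so that $\lambda=1$. Let $n=d-1$, let $F$ be the vector field of \eqref{ode} on $(\BS)^N$, and let $\Phi_t$ be its flow. A direct computation gives
\begin{equation}\label{pair}
\frac d{dt}\log|V^i-V^j|=-\tfrac12\,a\cdot(V^i+V^j).
\end{equation}
If all the products $V^i\cdot V^j$ are positive, then by \eqref{pair} they do not decrease, and all mutual distances decay exponentially. So do the velocities, and the particles converge exponentially to one point. The set $\mathcal B$ of configurations whose orbits enter this region is open. We must show that it has full measure.

\emph{Step 1: an expanding measure.} Put $\omega=e^{-\alpha\EE}$, $Z=\sum_j\omega(V^j)$ and $b=Za=\sum_j\omega(V^j)V^j$. Assume first that $\EE$ is smooth. The derivative of $b$ with respect to $V^i$ in a tangent direction $u$ is $\omega(V^i)u+(\nabla\omega(V^i)\cdot u)V^i$. Its second term is annihilated by $P(V^i)$. Hence
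\[
\operatorname{div}_{V^i}\bigl(P(V^i)b\bigr)=n\,\omega(V^i)-n\,b\cdot V^i,\qquad
Z^{-1}\operatorname{div}(ZF)=n\Bigl(1-\sum_ia\cdot V^i\Bigr).
\]
The Jacobian of $\Phi_t$ with respect to the measure $Z\,dV$ is therefore
\begin{equation}\label{jac}
\exp\Bigl(n\int_0^t\Bigl(1-\sum_ia_s\cdot V^i_s\Bigr)ds\Bigr).
\end{equation}
The corresponding change of variables formula contains no derivative of $\EE$, so it extends to Lipschitz costs by mollification. By \eqref{pair} and \eqref{jac}, the measure
\[
d\mu=Z\prod_{i<j}|V^i-V^j|^{-2n/(N-1)}\,dV
\]
on configurations of distinct points satisfies $\mu(\Phi_tA)=e^{nt}\mu(A)$. For a compact set $A$ of such configurations, $\sum_{k\ge0}\mu(\Phi_{-k}A)<\infty$. By the Borel--Cantelli lemma and a compact exhaustion, almost every orbit satisfies $\min_{i<j}|V^i_t-V^j_t|\to0$ along integer times. By \eqref{pair}, the same holds as $t\to\infty$.

\emph{Step 2: limit configurations.} For $N=2$ we are done, so let $N\ge3$. Consider such an orbit outside $\mathcal B$. In any of its limit points two particles coincide, say $V^1=V^2$. By \eqref{pair}, the cross ratio
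\[
\frac{|V^1-V^2|\,|V^i-V^j|}{|V^1-V^i|\,|V^2-V^j|}\qquad(2<i<j)
\]
is a positive constant along the orbit. So in the limit point at least one of $V^i,V^j$ equals $V^1$. Thus $N-1$ particles sit at a point $x$, and the remaining one sits at a point $y$.

Such a configuration evolves by $\frac d{dt}(x\cdot y)=1-(x\cdot y)^2$, so it belongs to $\mathcal B$ unless $y=-x$. As $\mathcal B$ is open and invariant, every limit point lies in one of the disjoint compact sets
\[
D_m=\{V:\ V^i=-V^m\text{ for all }i\ne m\}.
\]
The limit set is connected, so the orbit converges to a single $D_m$.

\emph{Step 3: convergence to $D_m$ is exceptional.} Take $m=N$ and $\gamma=n(1-1/N)$. Since $\gamma<n$, the measure
\[
d\mu'=Z\prod_{i=2}^{N-1}|V^i-V^1|^{-\gamma}\,dV
\]
is finite. By \eqref{pair} and \eqref{jac}, the flow expands it at the rate
\[
n\Bigl(1-\sum_ia\cdot V^i\Bigr)+\frac\gamma2\sum_{i=2}^{N-1}a\cdot(V^i+V^1).
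\]
On $D_N$ this equals $n-(N-2)(n-\gamma)\,a\cdot V^1\ge2n/N$. So the rate is at least $n/N$ on a closed neighborhood of $D_N$. Let $B$ be the set of points whose forward orbit stays in this neighborhood. Then $\Phi_1B\subset B$, so $\mu'(B)\ge\mu'(\Phi_1B)\ge e^{n/N}\mu'(B)$, and $B$ is null. Every orbit converging to $D_N$ starts in the null set $\bigcup_k\Phi_{-k}B$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The field in \eqref{ode} is Lipschitz, and \eqref{scheme} differs from an Euler step by $O(\tau^2)$. So \eqref{scheme} converges to \eqref{ode} on bounded time intervals as $\tau\to0$. Neither the event nor the constants in Theorem \ref{main} depend on $\tau$. On that event we therefore have
\[
|a_t-v^*|\le C_1N^{-\frac1{d-1}}e^{-\lambda t}+C_2(N)\alpha^{-\beta}\qquad(t\ge0).
\]
By Theorem \ref{sync}, almost surely all particles converge to a common point, which is then the limit of $a_t$.
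\end{proof}

\section{Conclusions}

The Kuramoto--Vicsek method does not need noise in order to be exact. A sufficiently large random initial sample traps the global minimizer, and the contraction of the swarm then resolves its position at every scale above the one set by the temperature. In continuous time, the swarm reaches consensus from almost every configuration for every Lipschitz cost.

Three questions remain open: the true dependence of $N_0$ on the dimension, the validity of trapping for steps as large as those used in practice, and the case of minima whose level sets are not asymptotically ellipsoids.

\end{document}
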